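# The Mann Iteration for Bregman Relatively Nonexpansive Mappings: Two Counterexamples and a Short Proof of a Corrected Weak Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang, Naraghirad, and Wen (2014) state that the Bregman–Mann iterates of a Bregman relatively nonexpansive mapping converge weakly whenever $\sum\gamma_n(1-\gamma_n)=\infty$. This statement is false, so it cannot be proved at full strength. It fails in $\ell^2$ with $\gamma_n=1/(n+1)$, and in $L^{4/3}$ with $\gamma_n=1/2$. We prove it under two further hypotheses: the gradient of the Bregman function is weakly sequentially continuous, and the parameters satisfy a spacing condition, which is automatic if $\liminf\gamma_n>0$. The first hypothesis cannot be omitted, and every parameter sequence violating the second admits a counterexample in $\ell^2$. The proof rests on one elementary inequality and uses neither the geometry of the conjugate function nor uniform smoothness. For weakly sequentially continuous gradients that are uniformly continuous on bounded sets, we also give an application to maximal monotone operators.

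## 1. Introduction

Throughout, $E$ is a real reflexive Banach space, $E^*$ is its dual, and $C\subset E$ is nonempty, closed, and convex. The arrows $\to$ and $\rightharpoonup$ stand for norm and weak convergence. A weak cluster point of a sequence is the weak limit of a subsequence. To approximate the fixed point set $F(T)$ of a mapping $T:C\to C$, Mann's method [1] takes
$$x_{n+1}=\gamma_nx_n+(1-\gamma_n)Tx_n,\qquad \gamma_n\in[0,1].\tag{1}$$
If $E$ is a Hilbert space and $T$ is nonexpansive with a fixed point, then (1) converges weakly (see [2]) under the control condition
$$\sum_{n=1}^\infty w_n=\infty,\qquad\text{where } w_n:=\gamma_n(1-\gamma_n).\tag{2}$$

A convex, Gâteaux differentiable function $g:E\to\mathbb R$ determines the *Bregman distance*
$$D(x,y)=g(x)-g(y)-\langle x-y,\nabla g(y)\rangle\ge 0.\tag{3}$$
Write $\hat F(T)$ for the set of *asymptotic fixed points* of $T$ [3], that is, the weak limits of sequences $\{z_k\}\subset C$ with $z_k-Tz_k\to0$. The mapping $T$ is *Bregman relatively nonexpansive* if
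$$\hat F(T)=F(T)\ne\emptyset,\qquad D(p,Tx)\le D(p,x)\quad(p\in F(T),\ x\in C).\tag{4}$$
No continuity of $T$ is required. The counterpart of (1) for such mappings is
$$x_1\in C,\qquad x_{n+1}=\operatorname{proj}^g_C\nabla g^*\big[\gamma_n\nabla g(x_n)+(1-\gamma_n)\nabla g(Tx_n)\big].\tag{5}$$
Here $\nabla g^*=(\nabla g)^{-1}$, and $\operatorname{proj}^g_Cx$ minimizes $D(\cdot,x)$ over $C$. The assumptions on $g$ are given in Section 2.

Matsushita and Takahashi [4] proved the weak convergence of (5) for $g=\frac12\|\cdot\|^2$ on a uniformly convex and uniformly smooth space. They assumed that $\liminf w_n>0$ and that

**(W)** $\nabla g$ is weakly sequentially continuous: $z_k\rightharpoonup z$ implies $\nabla g(z_k)\rightharpoonup\nabla g(z)$.

Mann type iterations for general $g$ are studied in [5]. The main result of Pang, Naraghirad, and Wen [6, Theorem 12] concerns a strongly coercive Bregman function $g$ that is bounded, uniformly convex, and uniformly smooth on bounded sets. It asserts that (2) and (4) then suffice for (5) to converge weakly to a fixed point.

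Their argument has two gaps. It establishes only $\liminf\|x_n-Tx_n\|=0$, but treats every weak cluster point as an asymptotic fixed point. It also applies [6, Lemma 3], which requires (W). The examples below show that neither gap can be filled.

To describe the first obstruction exactly, call an index $n$ *long* if $\gamma_n<1/2$, and consider the following spacing condition.

**(S)** There are $c>0$ and $N$ such that $\sum_{k=i}^jw_k\ge c$ for all long indices $i,j$ with $N\le i<j$.

A long index $i$ has $w_i\ge\gamma_i/2$, so (S) holds whenever $\liminf\gamma_n>0$. The sequence $\gamma_n=1/(n+1)$ satisfies (2) and violates (S).

**Example 1.** *Let $C=E=\ell^2$ and $g=\frac12\|\cdot\|^2$, so that (W) holds and (5) reduces to (1). For every $\{\gamma_n\}\subset[0,1]$ violating (S), there are a Bregman relatively nonexpansive $T$ and a point $x_1$ for which $\{x_n\}$ does not converge weakly.*

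A step with $\gamma_n=1$ only repeats an iterate, and deleting such steps does not affect the failure of (S). So assume $\gamma_n<1$ for all $n$. Choose long indices $i_1<j_1<i_2<j_2<\cdots$ such that $\sum_{k=i_l}^{j_l}w_k\le2^{-l}$ and no long index lies strictly between $i_l$ and $j_l$. Let $e_0,e_1,\dots$ be the standard basis. Put $x_1=e_0$ and $x_{n+1}=\gamma_nx_n+(1-\gamma_n)y_n$, where
$$y_n=(1-2^{-n})\cdot\begin{cases}\|x_n\|e_0&\text{if } n=i_l,\\ \|x_n\|e_l&\text{if } i_l<n\le j_l,\\ x_n&\text{otherwise.}\end{cases}\tag{6}$$
All these vectors have nonnegative coordinates. Hence $\langle x_n,y_n\rangle\ge0$ and
$$\|x_{n+1}\|^2\ge(1-2^{-n})^2(1-2w_n)\|x_n\|^2 .$$
The factor $1-2w_n$ is at least $1/2$, and it can be omitted in the third case of (6). The remaining $w_n$ are summable. Since also $\gamma_n<1$ and $\|y_n\|<\|x_n\|$, the norms $\|x_n\|$ decrease strictly to some $r>0$.

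If $k$ is long, then $\|x_{k+1}-y_k\|\le2\gamma_k\le4w_k$. Otherwise $\|x_{k+1}-x_k\|\le2(1-\gamma_k)\le4w_k$. Consequently
$$\|x_n-y_{i_l}\|\le 4\cdot2^{-l}\quad(i_l<n\le j_l),\qquad \|x_{j_l+1}-y_{j_l}\|\le4\cdot2^{-l}.\tag{7}$$
Let $P=\{n: i_l<n\le j_l\text{ for some }l\}$. By (6) and (7), along $P$ we have $x_n\to re_0$ and $\|x_n-y_n\|\to\sqrt2\,r$. For $j_l<n\le i_{l+1}$, the vector $x_n$ is $x_{j_l+1}$ times a number in $(0,1]$. Since $y_{j_l}\rightharpoonup0$, we get $x_n\rightharpoonup0$ along the complement of $P$. Both index sets are infinite, so $\{x_n\}$ has no weak limit.

The $x_n$ are distinct, so we may define $Tx_n=y_n$, and $Tx=0$ for all other $x$. Then $\|Tx\|<\|x\|$ for $x\neq0$, and $F(T)=\{0\}$. Suppose that $z_k\rightharpoonup z$ and $z_k-Tz_k\to0$. If infinitely many $z_k$ lie outside $\{x_n\}$, then $z=0$. Otherwise $z_k=x_{n_k}$ for large $k$, and $n_k\to\infty$ because no $x_n$ is fixed. Then $n_k\notin P$ for large $k$, and again $z=0$. Thus (4) holds.

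**Example 2.** *Let $C=E=L^{4/3}[0,1]$, $g=\frac12\|\cdot\|^2$, and $\gamma_n=1/2$, so that (2) and (S) hold. There are a Bregman relatively nonexpansive $T$ and a starting point for which (5) does not converge weakly.*

The space $E$ is uniformly convex and uniformly smooth, so $g$ has both properties on bounded sets [7, Section 3.7]. Also $D(x,y)\ge\frac12(\|x\|-\|y\|)^2$. Thus $g$ meets all the hypotheses of [6, Theorem 12]. For $0\ne u\in E^*=L^4$ we have $\nabla g^*(u)=u^3/\|u\|_4^2$. For a constant function $p$,
$$D(p,x)=\tfrac12p^2-p\int_0^1\nabla g(x)+\tfrac12\|\nabla g(x)\|_4^2.\tag{8}$$

Take independent random variables $\xi_0,\xi_1,\dots$ on $[0,1]$ such that $(-1)^k6^{1/4}\xi_k$ equals $2$ with probability $1/3$ and $-1$ with probability $2/3$. Then $\int\xi_k=0$, $\|\xi_k\|_4=1$, and $\int\xi_k^3=(-1)^k\beta$, where $\beta=2\cdot6^{-3/4}$. Define
$$\sigma(k+\theta)=\frac{(1-\theta)\xi_k+\theta\xi_{k+1}}{\|(1-\theta)\xi_k+\theta\xi_{k+1}\|_4}\qquad(k=0,1,\dots,\ 0\le\theta\le1).$$
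Conditioning on $\xi_k$ or on $\xi_{k+1}$ shows that the denominator is at least $1/2$. Hence $\sigma:[0,\infty)\to L^4$ is Lipschitz. Put
$$u_n=(1+n^{-1/2})\sigma(\log n),\qquad h_n=u_{n+1}-u_n,\qquad v_n=u_{n+1}+h_n .$$
These functions have mean zero, and $\|h_n\|_4=O(1/n)$. Expanding $(u_{n+1}\pm h_n)^4$ gives
$$\begin{aligned}\|v_n\|_4^4-\|u_n\|_4^4&=2\big(\|u_{n+1}\|_4^4-\|u_n\|_4^4\big)+12\int u_{n+1}^2h_n^2+2\int h_n^4\\&=-4n^{-3/2}+O(n^{-2}).\end{aligned}$$
So there is $n_0$ such that $\|v_n\|_4<\|u_n\|_4$ for $n\ge n_0$.

The functions $x_n=\nabla g^*(u_n)$, $n\ge n_0$, are distinct and nonconstant. Set $Tx_n=\nabla g^*(v_n)$. For every other $x$, let $Tx$ be the constant $\int\nabla g(x)$. Then $F(T)$ is the set of constants. In both cases $\nabla g(Tx)$ has the same mean as $\nabla g(x)$ and no larger norm, so (8) gives the inequality in (4).

For $n\ge e^k$, the function $x_n$ lies in the weakly closed subspace of functions measurable with respect to $\xi_k,\xi_{k+1},\dots$. By Kolmogorov's zero–one law, every weak cluster point of $\{x_n\}$ is constant. Now let $z_k\rightharpoonup z$ and $z_k-Tz_k\to0$. Either infinitely many $Tz_k$ are constant, or eventually $z_k=x_{n_k}$ with $n_k\to\infty$. In either case $z$ is constant, which proves (4).

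Finally, $u_{n+1}=(u_n+v_n)/2$, so $\{x_n\}$ is the sequence (5) started at $x_{n_0}$. For $m_k=\lceil e^k\rceil$ we have $\|u_{m_k}-\xi_k\|_4\to0$, and hence $\int x_{m_k}-(-1)^k\beta\to0$. Thus $\{x_n\}$ has no weak limit.

Both examples define $T$ separately along one sequence, as does [6, Example 1]. The slowly turning orbit of Example 2 is in the spirit of Genel and Lindenstrauss [8].

In what follows we prove that the assertion of [6] becomes true once (S) and (W) are added, and that uniform smoothness may then be dropped. The result contains the theorem of [4] quoted above, which is the closest earlier work known to us.

The arguments in [4, 6] take place in $E^*$. They turn uniform smoothness of $g$ into uniform convexity of its conjugate, estimate $\nabla g(x_n)-\nabla g(Tx_n)$, and return to $E$ by the uniform continuity of $\nabla g^*$. We avoid all three steps by testing the optimality condition for $x_{n+1}$ at a fixed point. Testing the same condition at an earlier iterate then handles parameters with $\liminf w_n=0$.

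Several ingredients are known. The description of a dual average as a minimizer of averaged Bregman distances goes back to Censor and Reich [9]; see also [10]. Lemma 4 is an instance of the three-point inequality of Chen and Teboulle [11]. Combining a weighted summability estimate with slow movement is familiar from subgradient methods [12]. The uniqueness step is Opial's argument [13] in its Bregman form [3]; see also [14, Theorem 2.8].

## 2. Two Properties of Bregman Distances

From now on $g:E\to\mathbb R$ satisfies the following assumptions. They are those of [6, Theorem 12] without uniform smoothness.

**(H1)** $g$ is a *Bregman function*: it is continuous, strictly convex, and Gâteaux differentiable, and each set $\{y:D(x,y)\le r\}$ is bounded.

**(H2)** $g$ is bounded on bounded sets and *strongly coercive*: $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

**(H3)** $g$ is *uniformly convex on bounded sets*: for all $r,t>0$ there is $\rho_r(t)>0$ such that
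$$g(\alpha x+(1-\alpha)y)\le\alpha g(x)+(1-\alpha)g(y)-\alpha(1-\alpha)\rho_r(t)$$
whenever $\|x\|,\|y\|\le r$, $\|x-y\|=t$, and $0<\alpha<1$.

**Lemma 3.** *The maps $\nabla g$ and $D$ are bounded on bounded sets. If $\{y_n\}$ and $\{z_n\}$ are bounded and $D(y_n,z_n)\to0$, then $y_n-z_n\to0$.*

*Proof.* The first assertion follows from (H2) and $\langle h,\nabla g(x)\rangle\le g(x+h)-g(x)$ for $\|h\|\le1$.

For the second, let $\|y\|,\|z\|\le r$ and $\|y-z\|\ge t>0$. Take $y'$ on the segment from $z$ to $y$ with $\|y'-z\|=t$. The function $D(\cdot,z)$ is convex, nonnegative, and zero at $z$, so
$$\begin{aligned}D(y,z)&\ge D(y',z)-2D\big(\tfrac{y'+z}2,z\big)\\&=g(y')+g(z)-2g\big(\tfrac{y'+z}2\big)\ge\tfrac12\rho_r(t).\qquad\square\end{aligned}$$

For $u\in E^*$, the function $g-\langle\cdot,u\rangle$ is continuous, strictly convex, and coercive. By reflexivity it has a unique minimizer over $E$, which is $\nabla g^*(u)$, and a unique minimizer over $C$. The latter is $\operatorname{proj}_C^g\nabla g^*(u)$, because the function differs from $D(\cdot,\nabla g^*(u))$ by a constant. In particular, (5) is well defined.

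**Lemma 4.** *Let $T:C\to C$ be any mapping, let $\{x_n\}$ be given by (5), and put*
$$f_n(y)=\gamma_nD(y,x_n)+(1-\gamma_n)D(y,Tx_n).$$
*Then*
$$D(y,x_{n+1})+f_n(x_{n+1})\le f_n(y)\qquad(y\in C).\tag{9}$$

*Proof.* Up to a constant, $f_n$ equals $g-\langle\cdot,u\rangle$, where $u$ is the bracket in (5). Hence $x_{n+1}$ minimizes $f_n$ over $C$, and $f_n$ has the same Bregman distance as $g$. Therefore
$$f_n(y)-f_n(x_{n+1})-D(y,x_{n+1})=\langle y-x_{n+1},\nabla f_n(x_{n+1})\rangle\ge0.\qquad\square$$

## 3. Weak Convergence Theorems for the Bregman–Mann Iteration

Here is the corrected form of [6, Theorem 12].

**Theorem 5.** *Let $C$ be a nonempty closed convex subset of a reflexive Banach space $E$, let $g$ satisfy (H1)–(H3), and let $T:C\to C$ be Bregman relatively nonexpansive. Suppose that $\{\gamma_n\}\subset[0,1]$ satisfies (2) and (S). Then the sequence (5) is bounded, and all its weak cluster points belong to $F(T)$. If (W) also holds, it converges weakly to a fixed point of $T$.*

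*Proof.* **Step 1: test (9) at a fixed point.** Let $p\in F(T)$ and $\delta_n=D(x_{n+1},x_n)+D(x_{n+1},Tx_n)$. Since $f_n(p)\le D(p,x_n)$ and $f_n(x_{n+1})\ge w_n\delta_n$, inequality (9) gives
$$D(p,x_{n+1})+w_n\delta_n\le D(p,x_n).\tag{10}$$
Thus $D(p,x_n)$ converges and $\sum w_n\delta_n<\infty$. The sequences $\{x_n\}$ and $\{Tx_n\}$ are bounded by (H1) and (4).

As for any convergent series with nonnegative terms, there are positive $\varepsilon_n\to0$ with $\sum w_n\delta_n/\varepsilon_n<\infty$. The set $G=\{n:\delta_n\le\varepsilon_n\}$ then satisfies
$$\sum_{n\notin G}w_n<\infty,\tag{11}$$
so it is infinite by (2). Lemma 3 yields
$$x_{n+1}-x_n\to0\quad\text{and}\quad x_n-Tx_n\to0\qquad\text{along }G.\tag{12}$$

**Step 2: test (9) at an iterate.** Let $M=\sup_{i,k}D(x_i,Tx_k)$, which is finite by Lemma 3. Taking $y=x_i$ in (9) gives
$$D(x_i,x_{k+1})\le D(x_i,x_k)+M(1-\gamma_k).$$
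If $k$ is not long, then $1-\gamma_k\le2w_k$. Hence, for $i\le j$,
$$D(x_i,x_j)\le2M\sum_{i\le k<j}w_k\qquad\text{if }[i,j)\text{ contains no long index.}\tag{13}$$

For $n>\min G$, let $a=a(n)$ and $b=b(n)$ be the consecutive elements of $G$ with $a<n\le b$. As $n\to\infty$ we have $a\to\infty$, so $s_n:=\sum_{a<k<b}w_k\to0$ by (11). By (S), for large $n$ at most one long index lies strictly between $a$ and $b$. One of the intervals $[a+1,n)$ and $[n,b)$ therefore contains none, and (13) gives
$$\min\{D(x_{a+1},x_n),\,D(x_n,x_b)\}\le2Ms_n\to0 .$$
By Lemma 3 and (12), we can choose $m(n)\in\{a,b\}$ so that $x_n-x_{m(n)}\to0$. Every weak cluster point of $\{x_n\}$ is thus a weak cluster point along $G$. By (12), it lies in $\hat F(T)=F(T)$.

**Step 3: uniqueness.** Assume (W), and let $p,q\in F(T)$ be weak cluster points. By Step 1, the sequence
$$\langle p-q,\nabla g(x_n)\rangle=D(q,x_n)-D(p,x_n)+g(p)-g(q)$$
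converges. Computing its limit along subsequences tending weakly to $p$ and to $q$, we get $\langle p-q,\nabla g(p)-\nabla g(q)\rangle=0$. Strict convexity forces $p=q$. A bounded sequence in a reflexive space with only one weak cluster point converges weakly to it. $\square$

Under the parameter condition $\liminf w_n>0$ of [4], inequality (10) gives $\delta_n\to0$ at once. One may then take $G=\mathbb N$ and omit Step 2.

The conditions on the parameters in Theorem 5 are exactly the right ones.

**Corollary 6.** *For $\{\gamma_n\}\subset[0,1]$, the following statements are equivalent.*

1. *Conditions (2) and (S) hold.*
2. *For all $E$, $C$, and $g$ satisfying (H1)–(H3) and (W), every Bregman relatively nonexpansive $T:C\to C$, and every $x_1\in C$, the sequence (5) converges weakly to a fixed point of $T$.*
3. *The preceding statement holds in the case $C=E=\ell^2$, $g=\frac12\|\cdot\|^2$.*

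*Proof.* The first statement implies the second by Theorem 5, and the second contains the third. Assume the third. Example 1 shows that (S) holds. To obtain (2), consider
$$T(t_0,t_1,t_2,t_3,\dots)=(-t_1,t_0,-t_3,t_2,\dots).$$
This isometry has $\|x-Tx\|=\sqrt2\|x\|$, so it satisfies (4) with $F(T)=\{0\}$. The iterates starting at $e_0$ stay in a plane and satisfy $\|x_{n+1}\|^2=(1-2w_n)\|x_n\|^2$. Since $1-2w_n\ge1/2$, they tend weakly to $0$ only if $\sum w_n=\infty$. $\square$

The proof of Theorem 5 also shows what remains true when (2) is the only condition on the parameters.

**Corollary 7.** *Let $E$, $C$, $g$, and $T$ be as in Theorem 5. Assume (2), but not (S), and let $\{x_n\}$ be given by (5).*

1. *Some subsequence converges weakly to a fixed point of $T$.*
2. *If (W) holds, then $\{x_n\}$ converges weakly to a fixed point along a set $G$ of indices with $\sum_{n\notin G}w_n<\infty$.*
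3. *If bounded subsets of $C$ are relatively compact, then $\{x_n\}$ converges in norm to a fixed point. In particular, [6, Theorem 12] is true in finite dimensions.*

*Proof.* Step 1 does not use (S), and it shows that all weak cluster points along $G$ are fixed points. This gives the first assertion. Step 3, applied along $G$, gives the second.

In the third case, some subsequence converges in norm to a point $p\in F(T)$. Along it $D(p,x_n)\to0$, since $g$ is continuous and $\{\nabla g(x_n)\}$ is bounded. By (10), the whole sequence $D(p,x_n)$ tends to $0$. Lemma 3 gives $x_n\to p$. $\square$

## 4. Applications (Zeros of Maximal Monotone Operators)

Let $A:E\to2^{E^*}$ be maximal monotone and let $r>0$. Under (H1)–(H3), the resolvent $R=(\nabla g+rA)^{-1}\nabla g$ is single-valued and defined on all of $E$, and $F(R)=A^{-1}(0)$; see [15]. For this mapping (S) is unnecessary and (2) can be weakened.

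**Theorem 8.** *Let $g$ satisfy (H1)–(H3) and (W) on a reflexive Banach space $E$, and let $\nabla g$ be uniformly norm-to-norm continuous on bounded sets. Let $A$ be maximal monotone with $A^{-1}(0)\neq\emptyset$, and let $\{\gamma_n\}\subset[0,1]$ satisfy $\sum(1-\gamma_n)=\infty$. Then, for every $x_1\in E$, the sequence*
$$x_{n+1}=\nabla g^*\big[\gamma_n\nabla g(x_n)+(1-\gamma_n)\nabla g(Rx_n)\big]$$
*converges weakly to a zero of $A$.*

*Proof.* Put $A_rx=r^{-1}(\nabla g(x)-\nabla g(Rx))\in A(Rx)$. For $p\in A^{-1}(0)$, monotonicity gives
$$D(p,x)-D(p,Rx)-D(Rx,x)=r\langle Rx-p,A_rx\rangle\ge0.\tag{14}$$
If $z_k\rightharpoonup z$ and $z_k-Rz_k\to0$, then $Rz_k\rightharpoonup z$ and $A_rz_k\to0$. Hence $\langle y-z,y^*\rangle\ge0$ whenever $y^*\in Ay$, and maximality gives $0\in Az$. So $R$ satisfies (4).

Now take $T=R$ and $C=E$ in the proof of Theorem 5, and redefine
$$w_n=1-\gamma_n,\qquad\delta_n=D(x_{n+1},Rx_n)+D(Rx_n,x_n).$$
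By (9) and (14), inequality (10) holds for these quantities. Then (11) and (12) follow as before. With the new $w_n$, the estimate in (13) holds for all $i\le j$, so Step 2 no longer needs (S). Step 3 is unchanged. $\square$

The uniform continuity required here follows from the boundedness and uniform smoothness on bounded sets assumed in [6, Theorem 14]; see [7, Section 3.6]. Theorem 8 therefore proves that statement under the additional hypothesis (W), and for a larger class of parameters. We do not decide whether (W) can be dropped for resolvents.
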